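# Uniform Hölder stability of the Stetter-Möller matrix method for dominated polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stetter-Möller method turns the minimization of a dominated polynomial $p$ of degree $2d$ in $n$ variables into a non-normal eigenvalue problem of size $N=(2d-1)^n$. For a general matrix of this size, an error $E$ can move an eigenvalue by about $\|E\|^{1/N}$. We show that, after an explicit scaling of $p$ and for small $E$, every perturbed eigenvalue of the matrix of multiplication by $p$ lies within $O(nd^{3/2}\|E\|^{1/(n+1)})$ of a critical value. No genericity, multiplicity or separation assumption is made, and the linear dependence of the exponent on $n$ is necessary. After a small random linear change of $p$, with high probability the smallest real eigenvalue and its eigenvector give an $\varepsilon$-approximate global minimum and a point where $p$ is within $\varepsilon$ of it. For this, the real matrix need only be accurate to $O(n\log(1/\varepsilon)+n^2\log d)$ bits. The matrices of multiplication by the variables, in contrast, can require $d^n$ bits for constant forward accuracy. For these we determine the exact exponent of the backward error over all scaled systems $x_i^m=f_i(x)$ with $\deg f_i<m$.

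*Key words:* global polynomial optimization, Stetter-Möller matrix method, $n$D-systems, pseudospectra, backward error

## 1 Introduction

A polynomial $p=\lambda(x_1^{2d}+\dots+x_n^{2d})+q$ with $\lambda>0$ and $\deg q<2d$ is called dominated. Its first order conditions form a Gröbner basis with $N=m^n$ solutions counted with multiplicity, where $m=2d-1$, see Hanzon and Jibetean (2003). By Möller and Stetter (1995), the values of a polynomial $r$ at these solutions are the eigenvalues of an $N\times N$ matrix $A_r$. Bleylevens et al. (2007) compute the action of $A_r^T$ by means of an $n$D-system and pass it to an iterative eigenvalue solver. They ask whether it is better to work with the matrices $A_{x_i}$, which give the stationary points, or with $A_p$, which gives the critical values.

Either choice depends on the matrix being usable in finite precision. A numerical solver returns eigenvalues of $A_r+E$ for some small $E$. General perturbation theory bounds their error by a multiple of $\|E\|^{1/N}$, see Elsner (1985), and so calls for a number of bits exponential in $n$.

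For $n=1$ one has a companion matrix, whose perturbed eigenvalues are roots of nearby polynomials, see Toh and Trefethen (1994); Edelman and Murakami (1995). For several variables the known results are mostly negative. Noferini and Townsend (2016), Parkinson et al. (2021) and Graf and Townsend (2024) give systems for which the condition number of an eigenvalue exceeds that of the root by a factor exponential in $n$. The last of these papers also has a formula for the condition number of a simple Stetter-Möller eigenvalue. Such first order quantities become infinite when solutions merge. We know of no earlier upper bound which is uniform over all dominated polynomials and has an exponent polynomial in $n$.

This paper supplies such bounds. Sections 2 to 4 fix the scaling and state the questions. Section 5 bounds a function of the multiplication matrices by its supremum over the approximate solutions. This gives a backward error bound with exponent $1/(n+1)$ for every square system without solutions at infinity, with a constant depending on explicit size bounds. In Section 6 the exact exponent for the matrices $A_{x_i}$ of scaled systems $x_i^m=f_i$, $\deg f_i<m$, is found to be $m/(n(m-1)+1)$.

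The main result is in Section 7. For every scaled dominated polynomial, each eigenvalue $z$ of $A_p+E$ satisfies
$$\operatorname{dist}(z,\{\text{critical values of }p\})\le 54\,n\,m^{3/2}\,\|E\|^{1/\kappa_n},\qquad \kappa_n=1+n\,\frac{m-1}{m},$$
provided that the right hand side is at most 1. In this respect a matrix of size $m^n$ behaves like one of size $n+1$. In Section 8 this is used to justify, after a random linear perturbation of $p$, the rule of selecting the smallest real eigenvalue. Section 9 gives an example in which $A_{x_1}$ needs exponentially more precision than $A_p$.

An algebraic precursor of the main result is the theorem of Briançon and Skoda (1974), which implies that the Jordan blocks of $A_p$ have size at most $n$. That fact gives no uniform estimate, and Proposition 7.3 shows that the uniform exponent is not $1/n$ when $d>n$. Our analytic tools are classical: the integral formula of Weil (1935), as used in effective algebra by Berenstein et al. (1993), and the logarithmic Hardy-Littlewood-Sobolev inequality.

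## 2 Algebraic background

For a vector, $|x|$ denotes the maximum norm. For a polynomial, $\|g\|$ is the sum of the absolute values of the coefficients. For a matrix, $\|A\|$ is the maximal absolute column sum, so that $|A^Tw|\le\|A\|\,|w|$. Coefficients are complex unless stated otherwise.

Let $m\ge2$. We call a system $F=(F_1,\dots,F_n)$ *normalized* if
$$F_i=x_i^m-f_i,\qquad \deg f_i<m,\qquad \|f_i\|\le\tfrac12 .\tag{1}$$
The monomials $x^\alpha$ with all $\alpha_i<m$ form a basis $B$ of $\mathbb C[x]/\langle F\rangle$, with $N=m^n$ elements. The matrix of multiplication by $r$ in this basis is $A_r$. Its eigenvalues are the values of $r$ at the solutions of $F=0$, with multiplicities. We write $b(x)=(x^\alpha)_{x^\alpha\in B}$ for the Stetter vector, and
$$U_\delta=\{x\in\mathbb C^n:|F(x)|<\delta\}$$
for the set of approximate solutions, or pseudozeros, cf. Stetter (2004). Throughout,
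$$\theta=1-\frac1m,\qquad \kappa_n=1+n\theta,\qquad \Gamma=18\,m^{3/2}.$$

A *normalized dominated polynomial* is a polynomial
$$p=\frac1{2d}\sum_i x_i^{2d}+q,\qquad d\ge2,\quad \deg q<2d,\quad q(0)=0,\quad \|\partial_iq\|\le\tfrac12 .$$
Then $F=\nabla p$ is normalized, with $m=2d-1$, and $\|p\|\le n$.

Any dominated polynomial with $d\ge 2$ takes this form when it is replaced by
$$\frac{p(Rx)-p(0)}{2d\lambda R^{2d}},\qquad R=\max(1,\,4\|q\|/\lambda).\tag{2}$$
This scaling even gives $\|\partial_iq\|\le\frac14$.

**Lemma 2.1** *Let $F$ be normalized.*

*(a) If $|F(x)|\le\frac12$, then $|x|\le1$.*

*(b) Every polynomial $g$ can be written as $g=g_0+\sum_iu_iF_i$, with $g_0$ in the span of $B$ and $\|g_0\|+\frac12\sum_i\|u_i\|\le\|g\|$. In particular $\|A_g\|\le\|g\|$.*

*(c) If $|F(x)|\le\frac12$, then $|A_r^Tb(x)-r(x)b(x)|\le2\|r\|\,|F(x)|$.*

*(d) If $c\in\mathbb C^n$ and $F-c$ is also normalized, then the matrices $A_r$ of $F$ and of $F-c$ differ by at most $2\|r\|\,|c|$ in norm.*

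**Proof.** (a) If $|x|>1$, then $|F(x)|\ge|x|^m-\frac12|x|^{m-1}>\frac12$.

(b) It suffices to treat monomials, and we use induction on the degree. A monomial outside $B$ has the form $x_i^mx^\beta=x^\beta F_i+x^\beta f_i$. The last term has lower degree and norm at most $\frac12$.

For the remaining parts apply (b) to $g=rx^\alpha$ with $x^\alpha\in B$. Evaluation at $x$ gives (c), in view of (a). Modulo $F-c$ we have $g\equiv g_0+\sum_ic_iu_i$, and a second use of (b) gives (d). □

## 3 The $n$D-system in finite precision

The $n$D-system associated with (1) consists of the recursions
$$y_{t+me_i}=\sum_\alpha f_{i,\alpha}\,y_{t+\alpha},\qquad i=1,\dots,n .$$
If $w$ is its initial state, then $(A_r^Tw)_\alpha=\sum_\beta r_\beta\, y_{\alpha+\beta}$. Suppose that each application of a recursion commits an error of at most $\eta$. Since $\|f_i\|\le\frac12$, induction shows that every computed $y_t$ has error at most $2\eta$, whichever path is followed. So the action of $A_r^T$ is computed accurately.

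Suppose next that a solver returns $z$ and $w\ne0$ with $|A^Tw-zw|\le\eta|w|$. Choose $k$ with $|w_k|=|w|$ and put
$$E^T=(zw-A^Tw)\,e_k^T/w_k .\tag{3}$$
Then $z$ is an exact eigenvalue of $A+E$, and $\|E\|\le\eta$. Backward stable dense solvers likewise return the eigenvalues of a matrix $A+E$. Factors polynomial in $N$ in their error bounds cost only $O(n\log m)$ bits.

We shall use the following standard fact, see Trefethen and Embree (2005, Theorem 2.1). If $z$ is not an eigenvalue of $A$, then
$$\min\{\|E\|: z\text{ is an eigenvalue of }A+E\}=\|(z-A)^{-1}\|^{-1}.\tag{4}$$

## 4 Problem statement

The accuracy of the method thus depends on three questions.

(i) How small must $E$ be for each eigenvalue of $A_r+E$ to come from an approximate solution?

(ii) When is such an eigenvalue close to an exact eigenvalue, and do $A_p$ and $A_{x_i}$ differ in this respect?

(iii) Can the global minimum be recognized among the perturbed eigenvalues?

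The answers should not involve any condition number of the solutions.

## 5 A uniform bound for functions of the multiplication matrices

### 5.1 The general case

In this subsection $F:\mathbb C^n\to\mathbb C^n$ is any proper polynomial map, for instance a square system without solutions at infinity. Let $J$ be its Jacobian determinant. There are a hypersurface $Z\subset\mathbb C^n$ and an integer $N$ such that, over the complement of $Z$, the map $F$ is an $N$-sheeted covering with $J\ne0$.

**Theorem 5.1** *Let $F$ be proper, and let $A=(A_1,\dots,A_n)$ be commuting matrices with $F(A)=0$. Suppose that $\|A_j\|\le R$ for all $j$ and that $|x|\le R$ on $U_\delta$. Put $L=\max_i\sum_\alpha|F_{i,\alpha}|\,(\deg x^\alpha)\,R^{\deg x^\alpha-1}$. If $g,s$ are polynomials with $\inf_{U_\delta}|s|>0$, then $s(A)$ is invertible and*
$$\|g(A)s(A)^{-1}\|\le L^n\left(\frac{N\operatorname{vol}(U_\delta)}{(\pi\delta^2)^n}\right)^{1/2}\sup_{U_\delta}\left|\frac gs\right| .$$

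**Proof.** We derive Weil's formula in the form needed. Let $P=\{c:|c|<\delta\}$. For $h$ bounded and holomorphic on $U_\delta$, put
$$\phi_h(c)=\sum_{F(\xi)=c}\frac{h(\xi)}{J(\xi)},\qquad c\in P\setminus Z .$$
The real Jacobian of $F$ is $|J|^2$, so the Cauchy-Schwarz inequality gives $\int_P|\phi_h|^2\le N\int_{U_\delta}|h|^2<\infty$. A square integrable holomorphic function extends across a hypersurface. Hence $\phi_h$ is holomorphic on $P$, and the mean value property gives
$$\phi_h(0)=\frac1{(\pi\delta^2)^n}\int_P\phi_h=\frac1{(\pi\delta^2)^n}\int_{U_\delta}h\,\bar J .\tag{5}$$
Also $\phi_{F_ih}(c)=c_i\phi_h(c)$, so that $\phi_{F_ih}(0)=0$.

Let $D(x,y)$ be the matrix of divided differences
$$D_{ij}=\frac{F_i(y_1,\dots,y_{j-1},x_j,\dots,x_n)-F_i(y_1,\dots,y_j,x_{j+1},\dots,x_n)}{x_j-y_j},$$
and let $\Delta=\det D$. Then $F(x)-F(y)=D(x,y)(x-y)$ and $\Delta(x,x)=J(x)$. By Cramer's rule there are polynomials $C_{ji}$ with
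$$(x_j-y_j)\,\Delta(x,y)=\sum_iC_{ji}(x,y)\,\bigl(F_i(x)-F_i(y)\bigr).\tag{6}$$
Define the matrix $T_h=\phi_{h\Delta(\cdot,A)}(0)$ entry by entry. Substituting $y=A$ in (6) gives $T_{x_jh}=A_jT_h$. Hence $T_{gh}=g(A)T_h$ for every polynomial $g$.

We claim that $T_1=I$. Write $\Delta=\sum_\beta\Delta_\beta(x)y^\beta$. The functions $\phi_{\Delta_\beta}$ are entire, because the extension argument applies for every $\delta$. By (6), $\Delta(\xi,y)=0$ whenever $F(\xi)=F(y)$ and $\xi\ne y$. Therefore
$$\sum_\beta\phi_{\Delta_\beta}(F(y))\,y^\beta=1$$
for $F(y)\notin Z$, and by continuity for all $y$. Commuting matrices may be substituted in an identity between entire functions. As $F(A)=0$, we obtain $T_1=\sum_\beta\phi_{\Delta_\beta}(0)A^\beta=I$.

It follows that $s(A)T_{1/s}=I$ and $g(A)s(A)^{-1}=T_{g/s}$. For $x\in U_\delta$ we have $\sum_j\|D_{ij}(x,A)\|\le L$, and so $\|\Delta(x,A)\|\le L^n$. Finally $\int_{U_\delta}|J|^2=N(\pi\delta^2)^n$. The bound follows from (5) and the Cauchy-Schwarz inequality. □

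**Corollary 5.2** *In the setting of Theorem 5.1, let all $\deg F_i\le m$, let $r$ be a polynomial, and let $\|E\|<\delta^{n+1}(\sqrt m\,LR)^{-n}$. Then for every eigenvalue $z$ of $r(A)+E$ there is an $x$ with $|F(x)|<\delta$ and $|z-r(x)|<\delta$.*

**Proof.** Otherwise $|z-r|\ge\delta$ on $U_\delta$. Since $N\le m^n$ and $\operatorname{vol}(U_\delta)\le(\pi R^2)^n$, Theorem 5.1 gives $\|(z-r(A))^{-1}\|\le(\sqrt m\,LR)^n\delta^{-n-1}$. This contradicts (4). □

The corollary applies to the multiplication matrices in any basis of the quotient space.

### 5.2 The normalized case

To obtain sharp exponents we need a better bound on the volume. For $n=1$ the next lemma is, up to the factor $e$, the area theorem of Pólya (1928) for lemniscates. The determinant in the proof is the one which defines the transfinite diameter, and its upper estimate is related to the pull-back formula of DeMarco and Rumely (2007).

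**Lemma 5.3** *If $F$ is normalized and $0<\delta\le\frac12$, then $\operatorname{vol}(U_\delta)\le(\pi e\,\delta^{2/m})^n$.*

**Proof.** We use the inequality of Carlen and Loss (1992) and Beckner (1993). If $a,a'$ are independent points of $\mathbb C$ with a common bounded, compactly supported density $\varphi$, then
$$2\,\mathbb E\log|a-a'|\ge-\int\varphi\log\varphi-\log(\pi e).\tag{7}$$

Let $X$ be uniformly distributed on $U_\delta$, and let $h_j$ be the conditional differential entropy of $X_j$ given $X_1,\dots,X_{j-1}$. All marginal densities of $X$ are bounded and have bounded support. So the $h_j$ are finite, and $\sum_jh_j=\log\operatorname{vol}(U_\delta)$.

Let $\Lambda=\{\nu\in\mathbb N_0^n:\nu_1+\dots+\nu_n\le\ell\}$ have $M$ elements. Put
$$S=\sum_{\nu\in\Lambda}(\nu_1+\dots+\nu_n)=\frac{Mn\ell}{n+1}.$$
We draw a tree of random complex numbers $a_{\nu_1\dots\nu_j}$, level by level. Given the earlier levels, the numbers $a_{\nu_1\dots\nu_{j-1}i}$, $i=0,1,\dots$, are independent. Each has the conditional law of $X_j$ given $(X_1,\dots,X_{j-1})=(a_{\nu_1},\dots,a_{\nu_1\dots\nu_{j-1}})$. Then every point
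$$x(\nu)=(a_{\nu_1},a_{\nu_1\nu_2},\dots,a_{\nu_1\dots\nu_n})$$
has the law of $X$, and so lies in $U_\delta$ almost surely.

The determinant $V=\det(x(\nu)^\beta)_{\nu,\beta\in\Lambda}$ factors as
$$V=\pm\prod_{\nu\in\Lambda}\prod_{j=1}^n\prod_{i<\nu_j}\bigl(a_{\nu_1\dots\nu_{j-1}\nu_j}-a_{\nu_1\dots\nu_{j-1}i}\bigr).$$
To see this, replace $x_1^{\beta_1}$ by $\prod_{i<\beta_1}(x_1-a_i)$, which is a unitriangular change of columns. The matrix becomes block triangular. The diagonal block with $\nu_1=\beta_1=k$ is $\prod_{i<k}(a_k-a_i)$ times a matrix of the same type, in $n-1$ variables and of degree $\ell-k$. Induction on $n$ gives the formula.

There are $S/n$ factors at each level $j$. Applying (7) conditionally to each factor gives
$$\mathbb E\log|V|\ge\frac S{2n}\bigl(\log\operatorname{vol}(U_\delta)-n\log(\pi e)\bigr).$$

For an upper bound, write $\beta=\alpha+m\mu$ with $x^\alpha\in B$, and replace the column $x^\beta$ by $x^\alpha F^\mu$. By (1) this change is unitriangular with respect to total degree. By Lemma 2.1(a), on $U_\delta$ we have
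$$|x^\alpha F^\mu|\le\delta^{\mu_1+\dots+\mu_n}\le\delta^{(\beta_1+\dots+\beta_n)/m-n}.$$
Hence $|V|\le M^M\delta^{S/m-nM}$. Compare the two bounds, divide by $S$, and let $\ell\to\infty$. Since $(M\log M)/S\to0$ and $M/S\to0$, we get
$$\frac1{2n}\bigl(\log\operatorname{vol}(U_\delta)-n\log(\pi e)\bigr)\le\frac1m\log\delta .\qquad\square$$

**Theorem 5.4** *Let $F$ be normalized and $0<\delta\le\frac12$. If $g,s$ are polynomials with $\inf_{U_\delta}|s|>0$, then $A_s$ is invertible and*
$$\|A_gA_s^{-1}\|\le(\Gamma/\delta)^{n\theta}\,\sup_{U_\delta}|g/s| .$$

**Proof.** By Lemma 2.1, Theorem 5.1 applies with $R=1$, $L\le\frac32m$ and $N=m^n$. By Lemma 5.3 its constant is at most $(\frac32\sqrt e\,m^{3/2})^n\delta^{-n\theta}$. Now $\frac32\sqrt e<\frac52$, and $(\frac52m^{3/2})^{1/(m-1)}\le7.1$ for $m\ge2$. Hence $\frac52m^{3/2}\le\Gamma^\theta$. □

The exponent $n\theta$ is exact for all $n$ and $m$. Indeed, take $F_i=x_i^m$, $s=1$ and $g=(x_1\cdots x_n)^{m-1}$. Then $\|A_g\|=1$ and $\sup_{U_\delta}|g|=\delta^{n\theta}$.

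## 6 The backward error of the coordinates

For the matrices $A_{x_i}$ the first question of Section 4 can be answered with the exact exponent. For $n=1$ this exponent is 1, in agreement with the classical result on companion matrices.

**Theorem 6.1** *Let $F$ be normalized, $0<\delta\le\frac12$ and $\|E\|\le(\delta/\Gamma)^{\kappa_{n-1}}$. Then every eigenvalue of $A_{x_1}+E$ is the first coordinate of a point $x$ with $|F(x)|<\delta$.*

*For every $n\ge1$ and $m\ge2$ this statement fails if $\kappa_{n-1}$ is replaced by a smaller exponent, even if $\Gamma$ is replaced by any constant depending on $n$ and $m$.*

**Proof.** Let $W$ be the projection of $U_\delta$ on the first coordinate. It is an open subset of the unit disc and contains the eigenvalues of $A_{x_1}$. Put $K=\delta^{-1}(\Gamma/\delta)^{(n-1)\theta}$. Since $6mK<\Gamma K=(\Gamma/\delta)^{\kappa_{n-1}}$, it suffices by (4) to show that
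$$\|(z-A_{x_1})^{-1}\|\le6mK\qquad\text{for }z\notin W .\tag{8}$$
By the maximum principle on $\{|z|\ge1\}$, we may assume that $|z|\le1$.

Put $G_i=F_i(z,x_2,\dots,x_n)$. The system $G=(G_2,\dots,G_n)$ is normalized in $n-1$ variables. Since $z\notin W$, we have $|G_1|\ge\delta$ wherever $|G|<\delta$. By Theorem 5.4, $G_1$ is invertible modulo $G$, and the normal form $u$ of its inverse satisfies $\|u\|\le K$. (For $n=1$ this is immediate.) As $\|G_1\|\le\frac32$, Lemma 2.1(b) gives
$$uG_1=1+\sum_{i\ge2}u_iG_i,\qquad\sum_{i\ge2}\|u_i\|\le3K .$$
Write $G_i=F_i+(z-x_1)Q_i$, where $\|Q_i\|\le\frac32m$. Then, modulo $F$,
$$1\equiv(z-x_1)\Bigl(uQ_1-\sum_{i\ge2}u_iQ_i\Bigr).$$
The second factor has norm at most $6mK$, which proves (8).

For sharpness, let $0<\eta\le\frac12$ and
$$F_1=x_1^m-\frac{\eta^{m-1}}n(x_2+\dots+x_n),\qquad F_i=x_i^m\quad(i\ge2).$$
Take $\delta=\eta^m$ and $z=2\eta$. On $U_\delta$ we have $|x_i|<\eta$ for $i\ge2$, and hence $|x_1|^m<2\eta^m$. So $z\notin W$.

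The matrix $A_{x_1}$ is nilpotent and has nonnegative entries, so there is no cancellation in $(z-A_{x_1})^{-1}=\sum_kA_{x_1}^k/z^{k+1}$. Take $j=(n-1)(m-1)$ and $k=mj+m-1$. The normal form of $x_1^k$ contains $(x_1\cdots x_n)^{m-1}$ with coefficient at least $(\eta^{m-1}/n)^j$. Hence
$$\|(z-A_{x_1})^{-1}\|\ge C\eta^{-m-j}=C\delta^{-\kappa_{n-1}},$$
with $C>0$ depending only on $n$ and $m$. Now use (4) and let $\eta\to0$. □

## 7 The forward error of the critical values

An approximate stationary point may be far from every stationary point. Its value, however, is always close to a critical value. The next lemma is in the spirit of the mean value inequality of Smale (1981). We write $\Sigma$ for the set of complex critical values of $p$.

**Lemma 7.1** *Let $p$ be a normalized dominated polynomial and $|\nabla p(x)|\le\frac12$. Then $\operatorname{dist}(p(x),\Sigma)\le2n\,|\nabla p(x)|$.*

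**Proof.** Put $c=\nabla p(x)$. The set $\{(\xi,s)\in\mathbb C^{n+1}:\nabla p(\xi)=sc\}$ is defined by $n$ equations, and its projection to the $s$-plane is proper with finite fibres. So it is a curve, and the normalization of each component is a branched covering of the $s$-plane. Lifting the segment $[0,1]$ gives a continuous path $\xi(s)$, analytic except at finitely many points, with $\xi(1)=x$ and $\nabla p(\xi(s))=sc$.

By Lemma 2.1(a), $|\xi(s)|\le1$. The function $v(s)=p(\xi(s))-s\,c^T\xi(s)$ has derivative $-c^T\xi(s)$, of modulus at most $n|c|$. Since $v(0)\in\Sigma$ and $p(x)=v(1)+c^Tx$, the lemma follows. □

**Theorem 7.2** *Let $p$ be a normalized dominated polynomial and $0<\rho\le1$.*

*(a) If $\operatorname{dist}(z,\Sigma)\ge\rho$, then $\|(z-A_p)^{-1}\|<(3n\Gamma/\rho)^{\kappa_n}$.*

*(b) Let $\|E\|\le(\rho/(3n\Gamma))^{\kappa_n}$. Then all eigenvalues of $A_p+E$ lie in $\{z:\operatorname{dist}(z,\Sigma)<\rho\}$. Each connected component of this set contains equally many eigenvalues of $A_p$ and of $A_p+E$, counted with multiplicity. In particular the two spectra can be matched within distance $2N\rho$.*

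*(c) For every univariate polynomial $g$,*
$$\|g(A_p)\|\le(2n\Gamma/\rho)^{n\theta}\max\{|g(z)|:\operatorname{dist}(z,\Sigma)\le\rho\}.$$

**Proof.** (a) Take $\delta=\rho/(3n)$. By Lemma 7.1 we have $|z-p|\ge\rho-2n\delta\ge\delta$ on $U_\delta$. So Theorem 5.4 bounds the resolvent by $\delta^{-1}(\Gamma/\delta)^{n\theta}<(\Gamma/\delta)^{\kappa_n}$.

(b) By (a) and (4), the eigenvalues of $A_p+tE$ stay in the given open set for $0\le t\le1$. They depend continuously on $t$. Each component is a union of at most $N$ discs of radius $\rho$.

(c) Apply Theorem 5.4 to $g\circ p$ with $\delta=\rho/(2n)$, and use Lemma 7.1. □

The exponent cannot be lowered much.

**Proposition 7.3** *Fix $n\ge1$ and $d\ge2$. Suppose that $\|(z-A_p)^{-1}\|\le C\rho^{-\kappa}$ for all real normalized dominated $p$, all $0<\rho\le1$ and all $z$ with $\operatorname{dist}(z,\Sigma)\ge\rho$. Then $\kappa\ge1+n\frac{m-1}{m+1}$.*

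**Proof.** For small $\eta>0$ take $p=\sum_i\bigl(x_i^{m+1}/(m+1)-\eta^mx_i\bigr)$. Then
$$Q=-A_p=\frac m{m+1}\,\eta^m\sum_iA_{x_i}$$
has nonnegative entries and spectral radius at most $\rho=n\eta^{m+1}$. For $z=-2\rho$ we have $\operatorname{dist}(z,\Sigma)\ge\rho$ and $-(z-A_p)^{-1}=\sum_kQ^k/(2\rho)^{k+1}$.

Take $k=n(m-1)$. The image of the monomial 1 under $Q^k$ contains $(x_1\cdots x_n)^{m-1}$ with coefficient at least $(\frac m{m+1}\eta^m)^k$. So the norm of the resolvent is at least a constant multiple of $\eta^{-k-m-1}$. Let $\eta\to0$. □

## 8 The global minimum as the smallest real eigenvalue

Even in exact arithmetic, the smallest real eigenvalue of $A_p$ may belong to a non-real stationary point. A multiple real eigenvalue may also leave the real axis under a perturbation. A small random linear term removes both difficulties, much as random weights do in the isolation lemma of Mulmuley et al. (1987).

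**Theorem 8.1** *Let $p$ be a real normalized dominated polynomial with all $\|\partial_iq\|\le\frac14$. Let $\varepsilon,\gamma\in(0,1)$ and put*
$$\sigma=\frac\varepsilon{4n},\qquad\omega=\frac{\gamma\,\varepsilon}{48\,n^2(m+1)N^4}.$$
*Choose $c$ uniformly in $[-\sigma,\sigma]^n$, put $p_c=p-c^Tx$, and let $A$ be the matrix of multiplication by $p_c$ modulo $\nabla p_c$. With probability at least $1-\gamma$, the following holds for all real $E$ with $\|E\|\le\omega^{5n+6}$.*

*(a) The matrix $A+E$ has a real eigenvalue. The smallest real eigenvalue $z$ is simple, and $|z-\min_{\mathbb R^n}p|\le\varepsilon$.*

*(b) Let $w$ be a real eigenvector of $(A+E)^T$ for $z$, with entries $w_0,w_1,\dots,w_n$ at the monomials $1,x_1,\dots,x_n$. Then $w_0\ne0$, and $\hat x=(w_1,\dots,w_n)/w_0$ satisfies $p(\hat x)\le\min_{\mathbb R^n}p+\varepsilon$.*

**Proof.** The polynomial $p_c$ is normalized. Its stationary points therefore lie in the closed unit polydisc, where $|\nabla p_c|\le\frac32$. The same holds for $p$.

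Let $x^*$ be the lexicographically smallest global minimizer of $p_c$, and let $v^*=p_c(x^*)$. Since $|c^Tx|\le\varepsilon/4$ on the polydisc,
$$|v^*-\min p|\le\varepsilon/4,\qquad p(x^*)\le\min p+\varepsilon/2.\tag{9}$$

Let $Z$ be the hypersurface of Section 5.1 for $F=\nabla p$. Almost surely $c\notin Z$, and then $p_c$ has $N$ distinct nondegenerate stationary points. In Steps 1 and 2 we vary one coordinate $s=c_j$ and fix the others. For almost every choice of the others, only finitely many $s$ give a point of $Z$. Between these values the stationary points are analytic functions of $s$.

*Step 1: the minimizer is isolated.* The Hessian $H$ at $x^*$ is positive definite. The function $x^*(s)$ is semialgebraic, hence piecewise analytic, and $dx_j^*/ds=(H^{-1})_{jj}$. Adding the two inequalities which express optimality at $s$ and at $s'$ shows that $x_j^*(s)$ is nondecreasing. Its values lie in $[-1,1]$, so $\mathbb E(H^{-1})_{jj}\le1/\sigma$. By Markov's inequality, with probability at least $1-\gamma/3$,
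$$\|H^{-1}\|_2\le\operatorname{tr}H^{-1}\le\frac{3n}{\sigma\gamma}.$$
If $x^*+h$ is another complex stationary point, Taylor's formula gives $|Hh|\le m^2|h|^2$. Hence
$$|h|\ge\frac{\sigma\gamma}{3n^{3/2}m^2}\ge\omega .$$

*Step 2: distant stationary points have distant values.* Fix $\beta>0$. We claim that with probability at least $1-\gamma/3$, all stationary points $\xi,\xi'$ satisfy
$$|\xi-\xi'|\ge\beta\ \Longrightarrow\ |p_c(\xi)-p_c(\xi')|>\omega\beta .\tag{10}$$
For a pair of branches, let $\psi(s)$ be the real or the imaginary part of $p_c(\xi(s))-p_c(\xi'(s))$. Its derivative is the corresponding part of $\xi_j'-\xi_j$. If (10) fails, then $|\psi|\le\omega\beta$ and $|d\psi/ds|\ge\beta/2$ for some $j$, some pair and one of the two parts.

Fix $j$, the part, and a real number $y$. Each triple $(\xi,\xi',s)$ with $\psi(s)=y$ and $d\psi/ds\ne0$ gives a solution $(\xi,\bar\xi,\xi',\bar\xi',s)$ of the polynomial system
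$$\nabla p(\xi^{(k)})=c\quad(k=1,\dots,4),\qquad\sum_ka_k\,p_c(\xi^{(k)})=y .$$
Here $a=\frac12(1,1,-1,-1)$ for the real part and $a=\frac1{2i}(1,-1,-1,1)$ for the imaginary part. The Jacobian determinant at this solution is $(d\psi/ds)\prod_kJ(\xi^{(k)})\ne0$. By Bézout's theorem there are at most $(m+1)N^4$ such triples.

Integrate this count over $|y|\le\omega\beta$ and change variables from $y$ to $s$. The bad values of $s$ are seen to have measure at most $(2/\beta)\cdot2\omega\beta\,(m+1)N^4$. Dividing by $2\sigma$ and summing over the $2n$ choices of $j$ and part gives $\gamma/3$, as claimed.

From now on assume the conclusion of Step 1, and assume (10) for $\beta=\omega$ and for $\beta=\omega^3$. This has probability at least $1-\gamma$. Then $v^*$ is a simple eigenvalue of $A$, at distance more than $\omega^2$ from the others.

*Step 3: the eigenvalue.* Put $\rho=\omega^4/2$. Then $\rho/(3n\Gamma)\ge\omega^5$ and $\kappa_n\le n+1$, so Theorem 7.2(b) applies. The disc $|\zeta-v^*|<\rho$ contains exactly one eigenvalue $z$ of $A+E$. It is real, because $A+E$ is real.

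Suppose that $z'\le z$ is a real eigenvalue of $A+E$. It lies within $\rho$ of a critical value $v=p_c(\xi)$. Then $|v-\bar v|\le\omega^4$, and (10) gives $|\xi-\bar\xi|<\omega^3$. Consequently
$$\operatorname{Re}v\ge p_c(\operatorname{Re}\xi)-n\omega^3\ge v^*-n\omega^3 .$$
Also $\operatorname{Re}v\le v^*+2\rho$ and $|\operatorname{Im}v|\le\rho$. Thus $|v-v^*|\le n\omega^3+3\rho<\omega^2$, which forces $v=v^*$ and $z'=z$. Together with (9) this proves (a).

*Step 4: the eigenvector.* Let $|w|=1$, and let $\Pi$ be the spectral projector of $A^T$ at $v^*$. Its range is spanned by $b(x^*)$. From $(\zeta-A^T)w=(\zeta-z)w+E^Tw$ we obtain
$$w-\Pi w=\frac1{2\pi i}\oint_{|\zeta-v^*|=2\rho}\frac{(\zeta-A^T)^{-1}E^Tw}{\zeta-z}\,d\zeta .$$
On this circle $|\zeta-z|\ge\rho$, and $\|(\zeta-A)^{-1}\|\le\omega^{-5n-5}$ by Theorem 7.2(a). Hence $|w-\mu\,b(x^*)|\le2\omega$ for some scalar $\mu$.

Since $|b(x^*)|=1$, it follows that $|w_0|\ge1-4\omega\ge\frac12$ and $|w_i-x_i^*w_0|\le4\omega$. So $|\hat x-x^*|\le8\omega$. By (1) we have $|x^*|\le2^{-1/m}\le1-\frac1{2m}$, so $\hat x$ lies in the unit cube. Therefore $p(\hat x)\le p(x^*)+12n\omega$, and (9) gives (b). □

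The accuracy required in Theorem 8.1 amounts to
$$O\bigl(n\log\tfrac1{\gamma\varepsilon}+n^2\log d\bigr)$$
bits. By Lemma 2.1(b) and (d), rounding $c$ to a point $c'$ of the same cube changes $A$ by at most $3n|c-c'|$, which can be absorbed in $E$. For an unscaled dominated polynomial, (2) replaces $\varepsilon$ by $\varepsilon/(2d\lambda R^{2d})$. The number of bits thus remains polynomial in $n$, $d$, the bit size of the input and $\log(1/(\gamma\varepsilon))$.

## 9 Comparison of the two eigenvalue problems for a worked example

We use a dominated version of the classical chain example for Łojasiewicz exponents, cf. Kollár (1999). For $d\ge2$ put
$$g_i=x_i^d-\tfrac14x_{i+1}\quad(1\le i<n),\qquad g_n=x_n^d,\qquad p=\frac1{2d}\sum_{i=1}^ng_i^2 .$$
This is a normalized dominated polynomial, since $\|\partial_iq\|\le\frac14+\frac1{4d}+\frac1{16d}<\frac12$.

**Proposition 9.1** *For this polynomial all eigenvalues of $A_{x_1}$ are zero. Nevertheless $\frac18$ is an eigenvalue of $A_{x_1}+E$ for some real $E$ with $\|E\|\le2^{-(2d-1)d^{n-1}}$.*

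**Proof.** With $g_0=0$ we have $\partial_ip=x_i^{d-1}g_i-g_{i-1}/(4d)$. At a stationary point with $x_1\ne0$ we would find successively $g_1=0$, $x_2\ne0$, $g_2=0$, and so on. Finally $x_n\ne0$ and $g_n=0$, which is impossible. So $x_1=0$ at all stationary points.

Now take $x_1=\frac18$ and $x_{i+1}=4x_i^d$. Then $4x_{i+1}\le(4x_i)^d$, so that $4x_n\le2^{-d^{n-1}}$. All $g_i$ with $i<n$ vanish, and hence $|\nabla p(x)|=x_n^{2d-1}$. Lemma 2.1(c) and (3) give the matrix $E$. □

For instance, let $n=10$ and $d=2$, so that $N=59049$. An error of size $2^{-1536}$ can move an eigenvalue of $A_{x_1}$ by $\frac18$. By Theorem 7.2, an error of size $2^{-500}$ leaves every eigenvalue of $A_p$ within $2^{-53}$ of a critical value. The second statement holds for every normalized dominated quartic in ten variables.

## 10 Conclusions and Discussion

As far as worst case precision is concerned, the choice between the two eigenvalue problems of Bleylevens et al. (2007) is settled. The eigenvalues of $A_p$ are always determined to accuracy $\varepsilon$ by a number of bits polynomial in the input size and $\log(1/\varepsilon)$, whereas those of $A_{x_i}$ can require exponentially many. This is consistent with the examples of Graf and Townsend (2024). In the monomial basis the working precision does have to be multiplied by a factor proportional to $n$. Theorems 6.1 and 7.2 show that such a factor, together with an additive term $O(n\log(nm))$, also suffices for the backward error of the coordinates and the forward error of the critical values.

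The results extend to any real polynomial $q$ which attains its minimum in a known cube $|x|\le R_0$. Adding $\lambda\sum_ix_i^{2d}$ with $2d>\deg q$ raises the minimum by at most $\lambda nR_0^{2d}$, and $\lambda$ enters the number of bits only through its logarithm.

Two questions remain open. First, the best uniform exponent for $A_p$ is only shown to lie between $1+n\frac{m-1}{m+1}$ and $1+n\frac{m-1}m$. Second, our results concern accuracy and give no running time for locating the smallest real eigenvalue. Theorem 7.2(c) bounds the effect of non-normality on polynomial iterations with $A_p$, but the wanted eigenvalue may still lie in the interior of the spectrum.
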